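\documentclass[preprint,3p,sort&compress]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{mythm}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{mycorol}{Corollary}

\begin{document}

\title{Deformed Laplacians and a one-edge proof of the positivity of the least eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the main theorem of Fanuel and Suykens on deformed Laplacians: on a connected graph, the smallest eigenvalue is simple and has a strictly positive eigenvector. An elementary inequality attached to a single edge is evaluated along a line parallel to a least eigenvector. This one substitution excludes both sign changes and zero entries. It replaces the two central steps of the classical variational proof, namely the equality case of the Rayleigh principle and the maximum principle. No result of Perron--Frobenius theory is used. The argument also applies to normalized Laplacians and to approximate eigenvectors.
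\end{abstract}
\maketitle

\section{Introduction}
Discrete Laplacians are a standard means of turning data on the edges of a graph into functions of its nodes. When the edges record pairwise comparisons, such a function serves as a ranking score. For instance, Hodgerank \cite{JLYY} obtains a score from a linear system involving the combinatorial Laplacian, while Fanuel and Suykens \cite{FS} use the least eigenvector of a deformed Laplacian $L_s$. Their method rests on \cite[Theorem~1]{FS}, by which this eigenvector is unique up to scale and can be taken strictly positive. The subject of the present paper is the proof of that theorem.

Several proofs are available, and we briefly recall them. The statement follows from the Perron--Frobenius theorem applied to $\kappa I-L_s$ for large $\kappa$, as is customary for Schr\"odinger operators on graphs \cite{DLS}. This moves the work into a more general theorem, whose proofs are surveyed in \cite{MacCluer}; see also \cite{CD,IV} for more recent ones. The direct argument of \cite{FS} has three stages. A minimizer $v$ of the Rayleigh quotient is compared with its entrywise absolute value $|v|$, its zero entries are raised to positive values, and uniqueness is deduced from orthogonality. The shortest proof known to us, and the closest to ours, is the classical variational one, found in \cite[Section~2.6]{Humphreys} and, for positive symmetric matrices, in \cite{Ninio}. There, one shows that $|v|$ is a minimizer, deduces that it is an eigenvector, and then examines its eigenvalue equation at a node where it vanishes. The same scheme is used in the continuum \cite[Theorem~6.2]{Krejcirik}.

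The idea of this work is to move away from the eigenvector \emph{before} taking absolute values. A change of sign across an edge $\{i,j\}$ has a cost in energy, whereas the energy above the ground level is constant on the line $e_j+tv$. These two facts force
\begin{equation}
v_i\neq 0\quad\Longrightarrow\quad v_iv_j>0,\label{eq:edge}
\end{equation}
and the theorem follows by connectedness. The comparison of a vector with its absolute value and the final uniqueness step are classical. Our contribution is the direct passage to (\ref{eq:edge}), which we have not seen elsewhere.

The paper is arranged as follows. In Section~\ref{sec:main}, the edge inequality and the theorem are stated, and the argument is compared with the earlier ones. Normalized Laplacians and approximate eigenvectors are treated in Section~\ref{sec:more}. The proofs are collected in \ref{app:proofs}, and the link with the diamagnetic inequality is described in \ref{app:dia}.

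\section{Deformed Laplacians and the sign of the ranking score\label{sec:main}}
\subsection{Preliminaries}
Let $\mathcal{G}$ be a connected graph with nodes $V=\{1,\dots,N\}$ and undirected edges $E_u$. Each edge $\{i,j\}$ carries a weight $w_{ij}=w_{ji}>0$ and two numbers $s_{ij},s_{ji}>0$, between which no relation is assumed. The deformed Laplacian of \cite{FS} is
\begin{equation}
[L_sv]_i\triangleq\sum_{j:\{i,j\}\in E_u}w_{ij}s_{ji}\big(s_{ji}v_i-s_{ij}v_j\big),\qquad i\in V.\label{eq:Ls}
\end{equation}
A loop contributes zero to this sum, so every edge is taken to join distinct nodes. Given comparisons $a_{ij}=-a_{ji}$ and a parameter $g$, the choice $s_{ij}=\exp(ga_{ij}/2)$ gives the dilation Laplacian $\mathcal{L}_g$. Only the following property of (\ref{eq:Ls}) will be used.

\begin{mydef}[Generalized Laplacian]
A real symmetric $N\times N$ matrix $L$ is a generalized Laplacian of $\mathcal{G}$ if $L_{ij}=-c_{ij}<0$ for all $\{i,j\}\in E_u$ and its other off-diagonal entries vanish. The diagonal is arbitrary.
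\end{mydef}

The matrix $L_s$ is of this type, with $c_{ij}=w_{ij}s_{ij}s_{ji}$. For a generalized Laplacian $L$ with smallest eigenvalue $\lambda_0$, we set
\[
M\triangleq L-\lambda_0I,\qquad Q(x)\triangleq x^\intercal Mx,
\]
and call $Q(x)$ the excess energy of $x\in\mathbb{R}^N$. Since $M$ is symmetric with non-negative eigenvalues, $Q(x)\geq0$ for all $x$. This is the only spectral fact needed for the main theorem. We write $e_j$ for the $j$-th coordinate vector.

\subsection{Motivations, sign changes and the least eigenvector}
To fix ideas, consider the combinatorial Laplacian of a single edge with weight $c$. Then $Q(x)=c(x_1-x_2)^2\geq-4c\,x_1x_2$, so that large entries of opposite signs are expensive. The same bound holds on every edge of every graph, whatever the diagonal of $L$.

\begin{mylemma}[Edge inequality]\label{lem:edge}
For all $x\in\mathbb{R}^N$ and all $\{i,j\}\in E_u$, we have $Q(x)+4c_{ij}x_ix_j\geq0$.
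\end{mylemma}

Adding a multiple of a least eigenvector $v$ to $x$ does not change $Q(x)$. Hence, the product $x_ix_j$ is bounded below on every line parallel to $v$. On the line $e_j+tv$, this product equals $v_it+v_iv_jt^2$, which gives (\ref{eq:edge}) and leads to the main result.

\begin{mythm}[Positivity of the least eigenvector]\label{thm:main}
Let $L$ be a generalized Laplacian of the connected graph $\mathcal{G}$, for instance the deformed Laplacian $L_s$. Then the eigenspace of its smallest eigenvalue is one-dimensional, and it contains exactly one unit vector $v_0$ such that $[v_0]_i>0$ for all $i\in V$.
\end{mythm}

The case $L=L_s$ is \cite[Theorem~1]{FS}, with no restriction on the weights or on the deformation.

\subsection{Remarks about the classical proof}
In order to make the comparison precise, we list the steps of the classical proof for a non-zero $v\in\ker M$.
\begin{itemize}
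\item[(a)] Expanding $Q$ gives $0\leq Q(|v|)\leq Q(v)=0$.
\item[(b)] A zero of a positive semi-definite form lies in its kernel, so that $M|v|=0$ (equality case of the Rayleigh principle).
\item[(c)] If $v_j=0$, row $j$ of this new equation is a vanishing sum of terms of one sign, so that $v$ vanishes at all neighbours of $j$ (maximum principle).
\item[(d)] By connectedness, $v$ has no zero entry. Hence $\ker M$ is a line, and by (b) it is spanned by $|v|$.
\end{itemize}
The present proof keeps the expansion in (a), retaining one term that is usually discarded, and it keeps the connectedness and dimension arguments in (d). Steps (b) and (c) are replaced by the substitution $x=e_j+tv$, as summarized in Table~\ref{tab}.

The removed steps are not hidden in Lemma~\ref{lem:edge}, whose proof is a single display. The substitution does use the remark that a polynomial in $t$ is bounded below, and a remark of the same kind is one way of proving (b). In the classical proof, however, it only produces a second eigenvector, which must then be analysed. Here it gives the strict sign of $v$ itself. No equality case is examined, and zero entries need no separate treatment. Since the classical proof is already short, the saving lies in the number of steps more than in the number of lines.

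\begin{table}[h]
\centering\small
\begin{tabular}{l|ccc}
 & Proof in \cite{FS} & Classical proof \cite{Humphreys,Ninio} & Present proof\\
\hline
Sign changes & compare $v$ with $|v|$ & show that $|v|$ is an eigenvector & substitute $e_j+tv$\\
Zero entries & raise them (two cases) & maximum principle for $|v|$ & no further step\\
Uniqueness & linear algebra & linear algebra & linear algebra\\
\hline
\end{tabular}
\caption{Steps of three direct proofs of Theorem~\ref{thm:main}.\label{tab}}
\end{table}

\section{Normalization of the Laplacian and approximate scores\label{sec:more}}
The results of this section are not needed for Theorem~\ref{thm:main}. In \cite{FS}, the dilation Laplacian is also normalized by its diagonal part $\mathcal{D}_g$. Such a normalization preserves the signs of the off-diagonal entries, so it requires no new argument.

\begin{mycorol}[Normalized Laplacians]\label{cor}
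Let $L$ be a generalized Laplacian of $\mathcal{G}$ and let $B$ be diagonal with positive diagonal entries. The minimizers of $v^\intercal Lv/v^\intercal Bv$ over $v\neq0$ are the non-zero multiples of one strictly positive vector.
\end{mycorol}

For $N\geq2$, the choice $L=\mathcal{L}_g$ and $B=\mathcal{D}_g$ gives \cite[Theorem~3]{FS}, together with uniqueness.

In practice, a ranking score is computed only approximately. The same substitution shows that a vector of small excess energy still satisfies (\ref{eq:edge}) at every node where it is not too small.

\begin{myprop}[Signs of an approximate score]\label{prop}
Let $y\in\mathbb{R}^N$ and $\{i,j\}\in E_u$. If $c_{ij}^2y_i^2>M_{jj}Q(y)$, then $y_iy_j>0$.
\end{myprop}

For $Q(y)=0$, this is (\ref{eq:edge}). The threshold is sharp: for the combinatorial Laplacian of a single edge and $y=(1,0)^\intercal$, we have $c_{12}^2y_1^2=M_{22}Q(y)$ and $y_1y_2=0$.

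\section{Conclusions}
The positivity and uniqueness of the least eigenvector of a deformed Laplacian were derived from one inequality on one edge, evaluated along one line. Sign changes and zero entries are excluded together, without showing first that the absolute value of an eigenvector is an eigenvector. The proof uses only symmetry, connectedness and the signs of the off-diagonal entries.

\appendix
\section{Proofs of the main results\label{app:proofs}}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
We have $Q(|x|)\geq0$, and the diagonal terms of $Q(x)$ and $Q(|x|)$ agree. Therefore,
\[
Q(x)\;\geq\;Q(x)-Q(|x|)\;=\;2\sum_{\{k,l\}\in E_u}c_{kl}\big(|x_kx_l|-x_kx_l\big)\;\geq\;-4c_{ij}x_ix_j,
\]
since every summand is non-negative and $|x_ix_j|\geq-x_ix_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Mv=0$ and $\{i,j\}\in E_u$. As $M$ is symmetric, $Q(e_j+tv)=M_{jj}$, so that Lemma~\ref{lem:edge} at $x=e_j+tv$ reads
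\[
M_{jj}+4c_{ij}\big(v_i\,t+v_iv_j\,t^2\big)\geq0\qquad\text{for all }t\in\mathbb{R}.
\]
If $v_i\neq0$, this polynomial is non-constant and bounded below, so its coefficient of $t^2$ is positive, that is, $v_iv_j>0$. By connectedness, every non-zero $v\in\ker M$ is thus strictly positive or strictly negative.

In particular, $\ker M$ contains a strictly positive unit vector $v_0$. For any $u\in\ker M$, the vector $u-(u_1/[v_0]_1)v_0$ lies in $\ker M$ and has a zero entry, so it is zero. Hence $\ker M=\mathbb{R}v_0$, and its only other unit vector is $-v_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
With $y=B^{1/2}v$, the quotient becomes the Rayleigh quotient of $B^{-1/2}LB^{-1/2}$, whose minimizers are the least eigenvectors of that matrix. The matrix is a generalized Laplacian of $\mathcal{G}$, so Theorem~\ref{thm:main} applies. Finally, $v$ and $y$ have the same signs.
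\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
We prove the contrapositive. Let $y_iy_j\leq0$ and, replacing $y$ by $-y$ if necessary, let $y_i\leq0$. For $t>0$, the vector $x=e_j+ty$ satisfies $-x_ix_j=-ty_i-t^2y_iy_j\geq t|y_i|$. By Lemma~\ref{lem:edge},
\[
4c_{ij}t|y_i|\leq Q(e_j+ty)\leq Q(e_j+ty)+Q(e_j-ty)=2M_{jj}+2t^2Q(y).
\]
Dividing by $4t$ and taking the infimum over $t>0$ gives $c_{ij}|y_i|\leq\sqrt{M_{jj}Q(y)}$.
\end{proof}

\section{Relationship with the diamagnetic inequality\label{app:dia}}
Let $L'$ be obtained from $L$ by changing the entries $(i,j)$ and $(j,i)$ from $-c_{ij}$ to $+c_{ij}$. Then
\[
x^\intercal(L'-\lambda_0I)x=Q(x)+4c_{ij}x_ix_j.
\]
Lemma~\ref{lem:edge} therefore says that reversing the sign of one edge cannot lower the smallest eigenvalue. This is the special case of the diamagnetic inequality on graphs (see, e.g., \cite{LL}) in which one edge carries the phase $\pi$ and all others the phase $0$. The lemma itself is thus known, and it was proved above in full. What the proof of Theorem~\ref{thm:main} adds is that this non-strict inequality, restricted to the span of $e_j$ and $v$, already yields strict positivity.

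\end{document}
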